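# Counting the Unit Roots of a Fitted Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal search fits many graphs that did not generate the data. We ask when such a fit can have a stochastic trend that the data lack, and answer with a path condition called *screening*. A dynamic DAG that satisfies it has a stable least squares fit to every stationary process. Every other dynamic DAG has an exact unit root when fitted to some stationary process. This extends Whittle's stability theorem and supplies its converse, for any number of series, lags and contemporaneous edges. For integrated data we count the unit roots of every fitted screening graph, and we determine all graphs that preserve the cointegration rank.

## 1 Introduction

Malinsky and Spirtes [6] learn the causal structure of an integrated process by fitting and scoring a sequence of structural vector autoregressions (SVARs). The candidates omit edges and ignore latent variables, so most are misspecified. In a footnote, those authors observe that a candidate need not have the unit roots of the true model. They also suggest reading facts about cointegration from the estimated model. This raises a question: for which graphs can the unit roots of the fit be trusted, whether or not the graph is correct?

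We first review dynamic graphs and use a small example to show that omitting one edge can create a stochastic trend. We then characterize the graphs for which this never happens, and count the trends they retain from integrated data. We close with examples. All proofs are in the supplement.

## 2 Background

Throughout, $\mathbf X_t$ is a $k\times1$ vector of centered time series. We write $i_t$ for the variable $X_{i,t}$, $\tau$ for the shift $i_t\mapsto i_{t+1}$, and $L$ for the lag operator.

### 2.1 Dynamic DAGs and their feedback components

A dynamic DAG $\mathcal G$ is specified by lag sets $S_{ij}\subseteq\{0,\dots,p\}$. It has an edge $j_{t-s}\to i_t$ for every $s\in S_{ij}$ and $t\in\mathbb Z$, and its contemporaneous edges are acyclic. We write $pa(v)$ for the parents of $v$. Series $j$ *enters equation* $i$ if $S_{ij}\ne\emptyset$. A *line* of a vertex $x$ is an infinite directed path ending at $x$.

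The *summary graph* has one node per series and an arc $j\to i$ of lag $s$ for each $s\in S_{ij}$. A *cycle* is a simple directed cycle of arcs, possibly a loop. If its total lag is $n$, the corresponding edges of $\mathcal G$ form $n$ disjoint two-way infinite paths, which we call its *tracks*.

A *feedback component* is a strongly connected component of the summary graph that contains a cycle. Its *period* $d$ is the greatest common divisor of the lags of its cycles. As with the cyclic classes of a Markov chain, its vertices split into $d$ *sheets*, which $\tau$ permutes cyclically. No edge joins two of these sheets, and each vertex is an ancestor of all sufficiently late vertices in its sheet.

### 2.2 Fitted models and spurious trends

A *covariance* is a shift-invariant inner product on finite linear combinations of vertices. It describes the second moments of a nondegenerate stationary process. Let $r_v$ be the residual of $v$ after projection on $pa(v)$. Collecting the residuals at time $t$ as $\boldsymbol\Gamma(L)\mathbf X_t$ defines the *fit* of $\mathcal G$:

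$$\boldsymbol\Gamma(z)=\boldsymbol\Gamma_0-\boldsymbol\Gamma_1z-\dots-\boldsymbol\Gamma_pz^p,\qquad \det\boldsymbol\Gamma(0)=1. \tag{1}$$

This is the population version of the Gaussian maximum likelihood estimate in the BIC score. The fit is *stable* if $\det\boldsymbol\Gamma$ has no root in $|z|\le1$, and *nonexplosive* if it has none in $|z|<1$. The long-run matrix of its error-correction form is $-\boldsymbol\Gamma(1)$, so we call the nullity of $\boldsymbol\Gamma(1)$ the *number of fitted trends*.

Whittle [11] proved the following. If a shift-invariant symmetric form is positive definite on $p+1$ consecutive times, then its unrestricted Yule–Walker equations define a stable VAR($p$), whose covariance agrees with the form on those times. In particular, the graph with all lagged edges always has a stable fit.

Omitting an edge can destroy this property. There is a stationary series with autocorrelations $0.4,\ 0,\ 0.6$ at lags $1,2,3$, since the corresponding Toeplitz matrix is positive definite. The best pair among these three lags is $\{1,3\}$, and its fit is

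$$X_t=0.4X_{t-1}+0.6X_{t-3}+r_t. \tag{2}$$

This model has an exact unit root.

That restricted autoregressions can be unstable is familiar from work on subset models. Brockwell, Dahlhaus and Trindade [1] study their estimation. McLeod and Zhang [7] place the restrictions on partial autocorrelations instead, and Heaps et al. [5] combine sparsity with stability through a prior. For integrated data, Cheng and Phillips [2] show that a first-order model without zero restrictions suffices to select the cointegration rank, even when the short-run dynamics are misspecified. We know of no earlier characterization of the dynamic DAGs that guarantee stability or preserve the rank.

Our sufficiency proof builds on two classical ideas. One views the roots of a predictor through a compressed shift operator [9]. The other reads a recursive VAR as a periodic sequence of regressions [8].

## 3 A screening criterion

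**Definition 3.1.** $\mathcal G$ is *screening* if, for every edge $w\to x$ with $x$ in a feedback component, every line of $x$ contains a parent of $w$.

In words, the regressors of $w$ intercept every route from the remote past to $x$. The condition can be checked in polynomial time. First check that no arc enters a feedback component from outside, which is necessary by Proposition 1. Then, for each such edge with $x$ at time $0$, delete $pa(w)$ and test whether $x$ is reachable from a time before $-2p$.

**Definition 3.2.** $\mathcal G$ is *layered* if no arc enters a feedback component from outside, and each sheet has a partition into finite nonempty blocks $(B_l)_{l\in\mathbb Z}$ such that:

1. $\tau^dB_l=B_{l+b}$ for some $b\ge1$ and all $l$;
2. for each $u\in B_l$, the children of $u$ outside $B_l$ are exactly $B_{l+1}\cup\dots\cup B_{l+h(u)}$, for some $h(u)\ge0$.

The edges within a block may form any DAG.

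### 3.1 Stationary data

**Proposition 1.** *For any dynamic DAG $\mathcal G$, the following are equivalent.*

*(i) The fit is stable for every covariance.*

*(ii) No covariance gives a fit with a root at $z=1$.*

*(iii) $\mathcal G$ is screening.*

*(iv) $\mathcal G$ is layered.*

The unit root in (2) depends on particular numbers. If explosive models are excluded, however, roots on the unit circle appear on an open set.

**Corollary 1.** *If $\mathcal G$ is not screening, there is a nonempty open set of stable Gaussian VAR($p$) processes whose fit has a real root in $(0,1)$. For these processes, every maximizer of the population likelihood among nonexplosive SVARs with graph $\mathcal G$ has a root on the unit circle.*

### 3.2 Integrated data

We now allow $q\ge0$ stochastic trends, under two assumptions.

**A1** $\mathbf X_t=\boldsymbol\Lambda\sum_{s=1}^t\boldsymbol\eta_s+\sum_{s\ge0}\boldsymbol\Psi_s\boldsymbol\varepsilon_{t-s}$. Here $\boldsymbol\varepsilon_t$ is standard Gaussian white noise, $\boldsymbol\eta_t$ consists of its first $q$ coordinates, $\boldsymbol\Lambda$ is $k\times q$ of rank $q$, and $\boldsymbol\Psi_s$ decays geometrically.

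Let $\Lambda_j$ be row $j$ of $\boldsymbol\Lambda$, and extend $\Lambda(j_t)=\Lambda_j$ linearly to combinations of vertices. The kernel $\mathcal N$ of this map consists of the stationary combinations.

**A2** Every nonzero element of $\mathcal N$ has positive variance.

These assumptions allow latent variables and impose no relation between the process and $\mathcal G$. The least squares estimate of (1) converges in distribution to a *limit fit*, again written $\boldsymbol\Gamma$. It can be random, because some of the regressions may be spurious. Let

$$D_i=\operatorname{span}\{\Lambda_j: j\text{ enters equation }i\}$$

be the space of trends available to equation $i$. Write $\boldsymbol\Gamma_K$ for the diagonal block of a feedback component $K$, so that $\det\boldsymbol\Gamma=\prod_K\det\boldsymbol\Gamma_K$.

**Proposition 2.** *Assume A1 and A2, and let $\mathcal G$ be screening. Almost surely the following holds for every feedback component $K$, with period $d$. The only possible roots of $\det\boldsymbol\Gamma_K$ in $|z|\le1$ are the $d$-th roots of unity. At each of them, both the multiplicity of the root and the nullity of $\boldsymbol\Gamma_K$ equal*

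$$q_K=\dim\bigcap_{i\in K}D_i. \tag{3}$$

*The number of fitted trends is $\sum_Kq_K$.*

**Proposition 3.** *Let $\mathcal G$ be any dynamic DAG, and let the process range over all those satisfying A1 and A2.*

*(a) The number of fitted trends is almost surely at most $q$ for every process if and only if $\mathcal G$ is screening and has at most one feedback component.*

*(b) It almost surely equals $q$ for every process if and only if $\mathcal G$ is screening and every series enters every equation. In that case the rows of $\boldsymbol\Gamma(1)$ span the true cointegration space.*

## 4 Examples

**One series.** A nonempty lag set is screening exactly when it has the form $\{e,2e,\dots,me\}$. Thus the seasonal specifications $\{1,12\}$ and $\{1,12,13\}$ can create trends.

**Unequal lag lengths.** Suppose series $j$ enters every equation at lags $1,\dots,p_j$, where $p_j\ge1$, and add any contemporaneous DAG. The graph is layered, with time slices as blocks, and it preserves the cointegration rank.

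Letting the lag length depend on the equation has a different effect. Give $X$ two lags of both $X$ and $Y$, and give $Y$ one lag of both. Then $Y_0\to X_1$, but the line $\cdots\to X_{-4}\to X_{-2}\to X_0\to X_1$ avoids $pa(Y_0)$.

**One-way causation.** Consider two series, each with its own first lag. The graph is screening if both or neither of $X_{t-1}\to Y_t$ and $Y_{t-1}\to X_t$ are added. It is not screening if exactly one is added. Greedy search [3] must therefore pass through a graph that can create a trend in order to move between these two screening graphs.

**Losing a trend.** The graph with edges $X_t\to Y_t\to X_{t+1}$ is screening. By (3), its limit fit has a unit root exactly when $X$ and $Y$ are both integrated and are cointegrated.

## 5 Conclusion

Whether a fitted SVAR can turn a stationary process into a trending one is decided by a path condition on its graph. Graphs that satisfy the condition retain exactly the trends available to every equation of a feedback component. A guarantee of the correct cointegration rank further requires every series to enter every equation. Long-run conclusions drawn from a sparser fit therefore depend on assumptions about how well its graph describes the process.

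These results concern the fit of a given graph. They do not say how often a particular search algorithm returns a graph with spurious trends.

# Supplement

In Proposition 1, (i) clearly implies (ii). Section A proves (iii) ⇒ (iv) ⇒ (i), and Section B proves (ii) ⇒ (iii). Section C treats integrated data.

## A Screening graphs have stable fits

**Proof of (iii) ⇒ (iv).** Let $x$ lie in a feedback component. Each parent of $x$ has a parent on a track through $x$, and so belongs to the same component. Hence no arc enters from outside.

Fix a sheet. Write $w\preceq v$ if every line of $v$ contains a parent of $w$ other than $v$. This relation is reflexive. It is also transitive: if $w\preceq v\preceq x$, cut a line of $x$ at a parent of $v$ other than $x$, append $v$, and apply $w\preceq v$. By screening, $w\preceq v$ whenever $w$ is an ancestor of $v$.

The relation is total. Suppose $v\ne w$ and $v$ is not an ancestor of $w$. Extend any line of $v$ to a common descendant of $v$ and $w$. The extension contains a parent of $w$, which must occur before $v$. Hence $w\preceq v$.

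If $w$ is more than $p$ steps later than $v$, then $w\not\preceq v$. The equivalence classes are therefore finite and ordered like $\mathbb Z$, and $\tau^d$ translates them forward. Take them as blocks.

Finally, suppose $u\to w$ and $u\prec v\preceq w$. Some line of $u$ has no parent of $v$ before $u$. After appending $w$, it must contain a parent of $v$ before $w$. That parent is $u$, so $u\to v$. This gives condition 2. ∎

**Proof of (iv) ⇒ (i).** Fix a feedback component $K$ and one of its sheets. Let $M_l$ consist of the vertices in blocks before $B_l$ that have a child in $B_l$ or later. Condition 2 gives

$$pa(v)\setminus B_l=M_l\quad(v\in B_l),\qquad M_{l+1}\subseteq M_l\cup B_l .$$

Since the edges within $B_l$ are acyclic,

$$\operatorname{span}(M_l\cup B_l)=\operatorname{span}M_l\oplus\operatorname{span}\{r_v:v\in B_l\}.$$

Let $P_l$ be the projection onto the first summand along the second. Define

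$$\Phi=P_0P_1\cdots P_{b-1}\tau^d\quad\text{on }\operatorname{span}M_0. \tag{4}$$

We first relate $\Phi$ to the roots. Consider the two-sided solutions of $\boldsymbol\Gamma_K(L)\mathbf x_t=0$. By the companion form, the shift on this space has eigenvalue $1/z$ with algebraic multiplicity the order of the root $z$ of $\det\boldsymbol\Gamma_K$. The geometric multiplicity is the nullity of $\boldsymbol\Gamma_K(z)$.

On one sheet, the values of a solution on $M_{jb}$ define linear functionals $\psi_j$ on $\operatorname{span}M_0$, with $\psi_{j+1}=\psi_j\circ\Phi$. Conversely, each such two-sided sequence determines one solution, by running the equations block by block. The shift permutes the $d$ sheets cyclically. Consequently:

(R) *The roots of $\det\boldsymbol\Gamma_K$ are the $z$ for which $z^{-d}$ is an eigenvalue of $\Phi$, with the same algebraic and geometric multiplicities.*

Every $r_v$ with $v\in B_l$ is orthogonal to $M_l$, so each $P_l$ is an orthogonal projection. The shift is an isometry. Suppose $\Phi y=\lambda y$ for a complex $y\ne0$, with $|\lambda|\ge1$. Then every projection in (4) preserves the norm of its argument and hence fixes it. This gives $\tau^dy=\lambda y$, which is impossible for a finite combination of vertices. By (R), the fit is stable. ∎

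## B Every other graph can create a trend

Call $\mathcal G$ *admissible* if $\det\boldsymbol\Gamma(1)\ge0$ for every covariance. Covariances form a convex set, the fit is continuous along segments, and independent white noises give $\boldsymbol\Gamma=\mathbf I$. Hence (ii) implies admissibility. We show that admissible graphs are screening. By Whittle's theorem, a form used to test admissibility need only be positive definite on $p+1$ consecutive times.

To *contract* an arc $u\to j$ of lag $s$, with $u\ne j$, remove series $j$ and replace $j_t$ by $u_{t-s}$ in every remaining parent set. The result is a dynamic DAG, possibly of larger order.

**Lemma 1.** *Deleting a series or contracting an arc preserves admissibility.*

*Proof.* For deletion, let the deleted series be independent white noise. The determinant is then that of the smaller fit.

For contraction, start from any covariance on the remaining series. Put $j_t=u_{t-s}+\epsilon\xi_t$, where $\xi$ is independent unit white noise. The residual of $j_t$ is exactly $j_t-u_{t-s}$. A column operation shows that $\det\boldsymbol\Gamma$ is the determinant of the other equations after substituting $u_{t-s}$ for $j_t$.

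Consider a predictor of another variable $i_t$, with substituted form $y$ and coefficient vector $g$ on series $j$. Its error variance is $\|i_t-y\|^2+\epsilon^2|g|^2$. As $\epsilon\to0$, the optimal $y$ therefore tends to the projection on the contracted parent set. The contracted determinant at $1$ is thus a limit of nonnegative numbers. ∎

Given disjoint trees of arcs directed away from their roots, we may contract all their arcs, leaves first, and delete all series outside the trees. We call this *collapsing* the trees. Each surviving parent is replaced by the root-series vertex reached by following tree edges backward. To collapse a cycle onto one of its series $c$, use the path obtained by omitting its arc into $c$.

For a cycle $C$ of lag $n$, number the tracks by $\mathbb Z_n$ so that the number $[v]$ of the track through $v$ satisfies $[\tau v]=[v]+1$. For a series $i$ of $C$, define

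$$A_i=\{[i_t]-[u]: u\in pa(i_t)\text{ belongs to a series of }C\}.$$

**Lemma 2.** *If $\mathcal G$ is admissible, then $A_i=A_j=-A_j$ for all series $i,j$ of $C$.*

*Proof.* It suffices to rule out $a\in A_i$ with $-a\notin A_j$, allowing $i=j$. Suppose this occurs. Delete the series outside $C$, leaving $k$ series. Let $v^-$ be the predecessor of $v$ on its track, and put $\gamma_v=v-v^-$.

Let $N_i(v)$ be the time of the last vertex of series $i$ at or before $v$ on its track, and define $N_j$ likewise. With $\mu=k+1$, define shift-invariant forms

$$R_0(v,u)=1_{[v]=[u]},\qquad g(v,u)=\frac\mu n\,1_{[v]-[u]=a}\big(N_i(v)-N_j(u)\big),$$

$$f(v,u)=-1_{[v]=[u]}\operatorname{dist}(v,u)+g(v,u)+g(u,v),$$

where distance counts edges along the track.

The form $R_0$ is positive semidefinite, and the $\gamma_v$ span its kernel. Writing $v\in i$ when $v$ belongs to series $i$, we have

$$g(\gamma_v,u)+g(u,\gamma_v)=\mu1_{v\in i}1_{[v]-[u]=a}-\mu1_{v\in j}1_{[v]-[u]=-a}. \tag{5}$$

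This depends on $u$ only through its track, so $f(\gamma_v,\gamma_u)=2\cdot1_{u=v}$. Thus $f$ is positive definite on the kernel of $R_0$. On a fixed window, it follows that $R_\delta=R_0+\delta f\succeq c\delta\mathbf I$ for some $c>0$ and all small $\delta>0$. Fit the graph to $R_\delta$.

Since $v^-\in pa(v)$, the residual is $\gamma_v-\delta y_v$, where $y_v\in\operatorname{span}pa(v)$ solves

$$R_\delta(y_v,u)=f(\gamma_v,u),\qquad u\in pa(v).$$

The last term of (5) vanishes on parents, since $-a\notin A_j$. The right side is therefore $R_0(y_v^0,u)$, where $y_v^0=-v^-+\mu1_{v\in i}u^*$ and, for $v\in i$, $u^*$ is a parent on track $[v]-a$. Hence

$$R_\delta(y_v-y_v^0,u)=-\delta f(y_v^0,u).$$

The lower bound on $R_\delta$ shows that $y_v$ stays bounded. The same equation then gives $R_0(y_v-y_v^0,u)=O(\delta)$. In other words, the coefficient sums of $y_v$ and $y_v^0$ on each track agree up to $O(\delta)$.

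Thus $\boldsymbol\Gamma(1)=\mathbf I-\mathbf J-\delta\mathbf E$, where $\mathbf J$ is a cyclic permutation matrix and $\mathbf E$ is bounded, with entries summing to $\mu-k+O(\delta)$. Every entry of the adjugate of $\mathbf I-\mathbf J$ is $1$. So $\det\boldsymbol\Gamma(1)=-\delta+O(\delta^2)<0$, a contradiction. ∎

**Lemma 3.** *If $k=1$ and $\mathcal G$ is admissible, its lag set is empty or equals $\{e,2e,\dots,me\}$.*

*Proof.* Let the lags be $s_1<\dots<s_m$ with $m\ge2$, and put $s_0=0$. By Lemma 2 their residues modulo $s_m$ are symmetric, so $s_l+s_{m-l}=s_m$ for all $l$. In particular $s_m\equiv s_1\pmod{s_{m-1}}$. The residues modulo $s_{m-1}$ are therefore $s_0,\dots,s_{m-2}$, and their symmetry gives $s_l+s_{m-1-l}=s_{m-1}$. Subtracting the two identities shows that all gaps are equal. ∎

**Lemma 4.** *Let $\mathcal G$ be admissible with two series $c,w$, where $S_{cc}=\{e,2e,\dots,n\}$ and $S_{cw}\neq\emptyset$. Shift the time index of $w$ so that $\min S_{cw}=0$. Then $S_{wc}$ contains $S_{cc}$ or $S_{cc}+e$, and every lag in the graph is a multiple of $e$.*

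*Proof.* The reindexing preserves determinants and the class of covariances. Acyclicity gives $0\notin S_{wc}$.

Suppose $S_{cc}\not\subseteq S_{wc}$, and let $m$ be the largest missing lag. Put $\theta(z)=z^m+z^{m+e}+\dots+z^n$. Let $\mathcal U$ be the space of polynomials $g$ supported on $S_{ww}$ for which $g\theta$ is supported on $S_{wc}$. We claim that $z^m\in\mathcal U$.

If not, choose a polynomial $\kappa$ with $\kappa_m=1$ that is orthogonal to $\mathcal U$ in the coefficient inner product. Let $c,\xi$ be unit white noises whose only cross-covariances are

$$\operatorname{Cov}(c_{t-m},\xi_{t-s})=\epsilon\kappa_s,$$

and put $w_t=\theta(L)c_t+\delta\xi_t$. This defines a covariance for small $\epsilon$ and every $\delta\ne0$.

Represent $f(L)c_0+g(L)\xi_0$ by the pair $(f,g)$. Then $c_{-s}=(z^s,0)$ and $w_{-s}=(z^s\theta,\delta z^s)$. If the two residuals are $(f_c,g_c)$ and $(f_w,g_w)$, then

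$$\delta\det\boldsymbol\Gamma=f_cg_w-g_cf_w. \tag{6}$$

As $\delta\to0$ from either side, each regressor space converges to a direct sum. The first summand consists of all its first components, and the second of its elements with first component zero. For $w_0$, the second summand is $\mathcal U$. For $c_0$, it consists of the constants, since $\deg\theta=\max S_{cc}$. The residuals converge to those of $(1,0)$ and $(\theta,0)$ on these spaces, and the limits are smooth in $\epsilon$.

At $\epsilon=0$ the limiting residuals are $(1,0)$ and $(z^m,0)$. Indeed, no first component for $c_0$ has a constant term. No first component for $w_0$ has a $z^m$ term, while $\theta-z^m$ is one of them by the choice of $m$. The normal equations against the second summands now give

$$g_c=-\epsilon\kappa_m+O(\epsilon^2),\qquad \langle g_w,g\rangle=-\epsilon\langle\kappa,g\rangle+O(\epsilon^2)=O(\epsilon^2)\quad(g\in\mathcal U).$$

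Since $g_w\in\mathcal U$, the limit of (6) at $z=1$ is $\epsilon+O(\epsilon^2)$. Fixing a small $\epsilon>0$ and then taking a small $\delta<0$ contradicts admissibility. This proves the claim.

In particular $n+m\in S_{wc}$. Contracting this arc gives the lag set $S_{cc}\cup(S_{cw}+n+m)$, whose next element after $n$ is $n+m$. Lemma 3 forces $m=e$. By the choice of $m$, it follows that $S_{cc}+e\subseteq S_{wc}$.

In either case $S_{wc}$ contains a positive multiple $s$ of $e$. Contracting that arc gives the lag set $S_{cc}\cup(S_{cw}+s)$, with least element $e$. Lemma 3 gives $S_{cw}\subseteq e\mathbb Z$. Finally, apply Lemma 2 to the cycle $w\to c\to w$ with lags $0$ and $s$, whose tracks are the classes of time modulo $s$. All lags into $c$ are multiples of $e$, so all lags into $w$ are too. ∎

**Lemma 5.** *If $\mathcal G$ is admissible and $\pi$ is a track, every ancestor of a vertex of $\pi$ has a parent on $\pi$.*

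*Proof.* Let $\pi$ belong to a cycle $C$ of lag $n$. Collapse $C$ onto one of its series $c$. By Lemma 3, the resulting lag set is $\{e,\dots,me\}$, and it contains $n$. Its residues modulo $n$ form $A_c$. By Lemma 2, $e$ does not depend on $c$.

Color each track by its number modulo $e$. Say that a vertex *has a color* if the tracks of $C$ containing its parents are exactly the tracks of that color. Every vertex on a track has the color of its track, and $\tau$ adds one to colors.

Take a tree disjoint from $C$, rooted at $w$, from which some arc leads to a series $c$ of $C$. Collapse the tree onto $w$ and $C$ onto $c$. Lemma 4 shows that every $w_t$ has a color, and that every edge of the collapsed graph joins equal colors. Two consequences follow.

- If a path passes through distinct series and meets the series of $C$ only at its last vertex, its endpoints have the same color. To see this, use the path without its last edge as the tree.
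- If a cycle $C'$ is disjoint from $C$ and has a path to $C$, its lag is a multiple of $e$. To see this, take a shortest such path, starting at $w$. Use as the tree $C'$ without its arc into $w$, together with that path without its last arc.

Now take an edge $u\to v$, where $v$ lies on $\pi$ or is an ancestor of a vertex of $\pi$. If $u$ belongs to a series of $C$, the colors of $u$ and $v$ agree by definition. Otherwise take a path from $v$, possibly of length zero, as in the first consequence.

If this path avoids the series of $u$, prepend $u$ to see that the colors agree. If it meets that series at $u'$, then $v$ and $u'$ have the same color by the first consequence, and $u$ and $u'$ have the same color by the second. Hence every ancestor has the color of $\pi$. ∎

**Lemma 6.** *An admissible graph is screening.*

*Proof.* By Lemma 5, no arc enters a feedback component from outside, and every vertex of a sheet has a parent on every track in that sheet. Suppose $w_0\to x$ is an edge in a sheet and some line of $x$ avoids $pa(w_0)$. Work in this sheet, and measure shifts and lags in units of its period.

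Call a vertex *early* if it is not a parent of any $w_t$ with $t\ge0$. Backward shifts of early vertices are early, and so are all vertices far enough in the past. Extend the given line to some $w_t$ with $t>0$. By acyclicity it still avoids $pa(w_0)$. Let $u$ be its first vertex that is not early, so $u\notin pa(w_0)$.

Call a path *simple* if its vertices belong to distinct series. We claim:

(∗) *No simple path from a vertex $w_s$ with $s<0$ to $u$ has all its vertices before $u$ early.*

Suppose there is such a path. Let $t\ge0$ be the largest index for which it contains a parent of $w_t$. The segment up to that parent, followed by $w_t$, is one period of a track of lag $t-s$. This track contains a parent of $w_0$. Shifting that parent into the segment, we find a parent of $w_l$ on the path for some multiple $l$ of $t-s$. Acyclicity and maximality give $s<l\le t$, so $l=0$. But the path avoids $pa(w_0)$. This proves (∗).

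A *lasso* is a path $x_j\to\dots\to x_1=u$ with three properties: its vertices before $u$ are early, the part $x_{j-1},\dots,x_1$ is simple, and $x_j$ is in the series of some $x_i$ with $i<j$. Following our line backward from $u$ produces a lasso. Choose one with $i$ as small as possible.

Let $C$, of lag $n$, be the cycle traced from $x_j$ to $x_i$. Call the series of $x_{i-1},\dots,x_1$ the *handle*. Series $w$ is in neither $C$ nor the handle. Indeed, if $x_l=w_s$ with $l<j$, its predecessor is early, so $s<0$, contrary to (∗).

On the track of $C$ through $x_i$, all vertices before $x_i$ are early, being backward shifts of $x_j,\dots,x_{i+1}$. The vertex $x_i$ is not a parent of $w_0$ either. So $w_0$ has a parent later on this track. Shifting back by $n$ shows that $x_{j-1}$ is a proper ancestor of $w_{-n}$.

*Case 1: every cycle through $w$ meets $C$.* Take a shortest path from $w$ to $C$ in the summary graph. None of its series before the last has an arc into $w$ or lies in the handle, since either would give a cycle through $w$ avoiding $C$. In particular, all vertices of those series are early.

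Place the path in $\mathcal G$ so that it ends at one of $x_{j-1},\dots,x_i$, and continue along the lasso to $u$. The result is simple and starts at a proper ancestor $w_s$ of $w_0$. Thus $s<0$, contradicting (∗).

*Case 2: some cycle through $w$ avoids $C$.* Choose such a cycle with the largest lag $n'$, and take its track through $w_{-n}$. Every vertex before $w_{-n}$ on this track is early. It suffices to check the period starting at $w_{-n-n'}$. There, an edge to $w_t$ with $t\ge0$ would close a cycle through $w$ that avoids $C$ and has lag $t+n+n'>n'$.

The vertex $x_{j-1}$ has a parent $v$ on this track, and $v$ precedes $w_{-n}$ by acyclicity. Starting at $v$, follow the track backward to the first vertex whose series is $w$ or lies in the handle. Consider the path from that vertex through $v$ and $x_{j-1}$ to $u$. If it starts in series $w$, it contradicts (∗). Otherwise it is a lasso with smaller $i$, again a contradiction. ∎

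This completes the proof of Proposition 1.

**Proof of Corollary 1.** By Lemma 6 and Whittle's theorem, some stable Gaussian VAR($p$) gives $\det\boldsymbol\Gamma(1)<0$. The inequality persists in a neighborhood, and $\det\boldsymbol\Gamma(0)=1$ gives a root in $(0,1)$.

Maximizing the population likelihood means minimizing the sum of the logarithms of the $k$ prediction error variances. This function is coercive, and its only local minimum is the fit. The nonexplosive models form a closed set, so a constrained minimum exists. If it were stable, it would be an unconstrained local minimum and hence equal the explosive fit. ∎

## C Integrated data

Put $\widehat R(y,y')=T^{-1}\sum_t(\tau^ty)(\tau^ty')$, where $T$ is the sample size. We use the standard limits for sample moments under A1 ([10, Lemma 1]; [4, Proposition 18.1]). They hold jointly, in distribution, over any finite set of arguments:

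- $T^{-1}\widehat R(y,y')$ tends to $Q(\Lambda(y),\Lambda(y'))$. The matrix of $Q$ is $\int_0^1\mathbf W\mathbf W'$ for a standard $q$-dimensional Brownian motion $\mathbf W$, and is almost surely positive definite.
- For $y'\in\mathcal N$, $\widehat R(y,y')$ tends to a finite, possibly random limit $R(y,y')$. If also $y\in\mathcal N$, this limit is their covariance.

The form $R$ is shift-invariant, since shifting both arguments changes $\widehat R$ only by end terms of order $O_p(T^{-1/2})$.

Split $\operatorname{span}pa(v)$ into its intersection with $\mathcal N$ and a complement. Divide the normal equations for the complement by $T$. The limiting equations for $r_v\in v-\operatorname{span}pa(v)$ are

$$Q(\Lambda(r_v),\Lambda(u))=0\quad(u\in pa(v)),\qquad R(r_v,y)=0\quad(y\in\mathcal N\cap\operatorname{span}pa(v)). \tag{7}$$

This square system is nonsingular. A solution of its homogeneous version lies in $\mathcal N$ by the first equations, and has zero variance by the second, so it vanishes by A2. By continuous mapping, the least squares estimate converges in distribution to the solution of (7).

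**Proof of Proposition 2.** Define $M_l$, $P_l$ and $\Phi$ as in Section A, using the residuals from (7). Statement (R) is algebraic and still holds.

Put $E_l=\Lambda(\operatorname{span}M_l)$. The set $M_l$ is contained in the parent set of every vertex of $B_l$, and equals that of any vertex with no parent in $B_l$. Hence

$$\bigcap_{l=0}^{b-1}E_l=\bigcap_{i\in K}D_i.$$

For $y\in\operatorname{span}M_{l+1}$, the difference $y-P_ly$ is a combination of the residuals of $B_l$. By the first part of (7), $\Lambda(P_ly)$ is the $Q$-orthogonal projection of $\Lambda(y)$ on $E_l$. In particular, $y\in\mathcal N$ implies $P_ly\in\mathcal N$. By the second part, $P_ly$ is then the orthogonal projection of $y$ on $\mathcal N\cap\operatorname{span}M_l$ for the stationary covariance.

Thus $\Phi$ preserves $\mathcal N\cap\operatorname{span}M_0$. The last paragraph of Section A shows that its spectral radius there is less than one.

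On the quotient $E_0$, the shift acts trivially, so $\Phi$ acts as the product of the $Q$-orthogonal projections on $E_{b-1},\dots,E_0$. This product fixes their intersection. It preserves the orthogonal complement of the intersection and strictly reduces the norm of every nonzero vector in it.

So the only possible eigenvalue of $\Phi$ of modulus at least one is $1$, and it is semisimple with multiplicity $q_K$. Now apply (R). Finally, no arc enters a feedback component, and the remaining series are determined recursively. The nullity of $\boldsymbol\Gamma(1)$ is therefore $\sum_Kq_K$. ∎

**Proof of Proposition 3.** (a) Sufficiency follows from $q_K\le q$. If $\mathcal G$ is not screening, Proposition 1 and Whittle's theorem give a stable Gaussian VAR with $q=0$ and at least one fitted trend. If $\mathcal G$ is screening with several feedback components, let each series be one common random walk plus its own independent white noise. Then $q=1$, while every component has $q_K=1$.

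(b) Suppose the number of fitted trends always equals $q$. By (a), the graph is screening and has at most one feedback component. Apply (3) to $k$ independent random walks. There must be such a component, and every series must enter each of its equations. Since no arc enters from outside, the component contains all the series.

Conversely, suppose $\mathcal G$ is screening and every series enters every equation. Then there is one feedback component and every $D_i$ equals $\mathbb R^q$, so $\boldsymbol\Gamma(1)$ has nullity $q$. The first part of (7) gives $\boldsymbol\Gamma(1)\boldsymbol\Lambda=0$. The rows of $\boldsymbol\Gamma(1)$ therefore span the left kernel of $\boldsymbol\Lambda$, which is the cointegration space. ∎
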